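\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On Epidemic Lifetime under Mobility on Networks:\\ A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extinction time $T$ of an SIS epidemic among $N$ individuals who travel independently between $n$ regions according to an irreducible Markov chain. The network is fixed, the epidemic is established and above threshold, and $N\to\infty$. Let $\Theta$ be the mean square and $p_{\max}$ the maximum of the regional prevalences at the deterministic endemic equilibrium. For reversible mobility and $\Theta\le 1/2$, we prove that $N^{-1}\log T$ lies asymptotically between $\Theta/(4+400\kappa p_{\max}^2)$ and $3\Theta$. The number $\kappa$ depends only on the mobility. It is bounded on expanders, and it is $O(\log n)$ for regions of equal size. The logarithm is sharp: for suitable rates, a ring and a complete bipartite graph have the same population distribution, growth rate and endemic equilibrium, but their values of $\log T$ differ by a factor of order $\log n$. The cause is a route to extinction in which the regions become empty one at a time. We also give explicit bounds for non-reversible mobility, and show that the lower bound in terms of $\Theta$ can fail in that case.
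\end{abstract}

\section{INTRODUCTION}

An infection that is endemic in a deterministic model still dies out in a finite population. Above the epidemic threshold, its lifetime $T$ typically grows exponentially with the population size $N$. The lifetime exponent $N^{-1}\log T$ indicates how large a population must be to sustain the infection. For a population spread over several regions, one would like to know how this exponent depends on travel between them.

Abhishek and Srivastava~\cite{AS19} considered individuals who move according to a Continuous Time Markov Chain (CTMC) and take part in a Susceptible-Infected-Susceptible (SIS) epidemic wherever they are. They derived the continuum limit, which is a patch model of the type studied in~\cite{ABLN}, and determined its threshold and its stable equilibria; see~\cite{AS20} for several classes of travelers. They examined two further questions by simulation: how well the limit describes a finite population, and how much the graph matters once the population distribution is fixed.

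For one well-mixed population with endemic prevalence $p$, the lifetime exponent is $-\log(1-p)-p$~\cite{AD}. Exponential bounds with unspecified constants hold for a class of multitype birth-and-death processes~\cite{CCM}. Explicit exponents are known under structural conditions, for instance when groups differ in susceptibility or in infectivity but not in both~\cite{Clancy,BC}. Otherwise the exponent is approximated perturbatively or computed numerically~\cite{HS,CS}. The closest work on migration is that of Khasin, Meerson, Khain and Sander~\cite{KMKS}. They apply the WKB approximation to a branching and annihilating population, obtain formulas for very slow and very fast migration, and use numerics in between. We are not aware of earlier estimates of the exponent under mobility that are uniform over networks and rates.

In this paper, we address both questions of~\cite{AS19} on the time scale of extinction. Mobility brings a difficulty that is absent when the groups have fixed sizes. A region can lose its infection by losing its inhabitants, and this has a probability on the same exponential scale as extinction itself. A lower bound on $T$ must therefore account for every pattern of depopulation in space and time.

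We make three contributions. First, for reversible mobility and mean-square prevalence at most $1/2$, we show that the endemic equilibrium determines the lifetime exponent up to a factor $O(1+\kappa p_{\max}^2)$. Here $p_{\max}$ is the largest prevalence, and $\kappa$ is at most logarithmic in the inverse of the normalized spectral gap, and also in the inverse of the smallest population share. Second, we show that this factor is attained on rings with $n=2^K$ nodes, for every $p_{\max}\le1/2$ and suitable rates. Thus the equilibrium does not determine the exponent up to any universal constant, and for regions of equal size the worst discrepancy has exact order $1+p_{\max}^2\log n$. Third, we give explicit upper and lower bounds on every strongly connected digraph, and we show that the first result needs reversibility.

Section~\ref{sec:model} describes the stochastic model, and Section~\ref{sec:analysis} proves the bounds. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} concludes. The Appendix proves the main technical tool, a comparison between the motion of individuals and the motion of lines of infection.

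\medskip
\noindent{\it Mathematical notation:}
We write $\bs x\gg\bs y$ if $x_i>y_i$ for all $i$, and $x_{\min}$, $x_{\max}$ for the extreme entries of $\bs x$. The largest real part of an eigenvalue of a matrix $G$ is $\mu(G)$. For the stationary distribution $\bs v$ defined below, $\langle \bs f,\bs g\rangle=\sum_i v_if_ig_i$ and $\|\bs f\|^2=\langle \bs f,\bs f\rangle$. The total mass of a measure $\sigma$ is $|\sigma|$. Unless they are called universal, constants $C$ and $c$ may depend on everything except $N$ and the initial state.

\section{Stochastic SIS Model under Markovian Mobility}\label{sec:model}

Let $\mc V=\{1,\dots,n\}$, $n\ge2$, be the set of nodes. Each of $N$ individuals moves independently according to a CTMC with irreducible generator $Q=(q_{ij})$, stationary distribution $\bs v$ and semigroup $P_t=e^{tQ}$. Let $\nu=\max_i(-q_{ii})$. The time-reversed generator $\hat Q$ has entries $\hat q_{ij}=v_jq_{ji}/v_i$, and the mobility is \emph{reversible} if $\hat Q=Q$. Random walks on undirected graphs and Metropolis--Hastings chains are reversible. Let $\lambda$ be the second smallest eigenvalue of $-(Q+\hat Q)/2$, so that $0<\lambda\le2\nu$. For uniform $\bs v$, this is the quantity $\lambda_2$ of~\cite[Corollary 1]{AS19}.

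While at node $i$, an individual receives recovery marks at rate $\delta_i\ge0$ and contact marks at rate $\beta_i>0$. A recovery mark makes it susceptible. At a contact mark it picks a uniformly random individual at its node, possibly itself, and becomes infected if that individual is infected. With the trajectories, marks and picks held fixed, enlarging the initial infected set enlarges the infected set at all times.

Let $S_i$ and $I_i$ be the numbers of susceptible and infected individuals at node $i$, and let $N_i=S_i+I_i$. Infections occur there at rate $\beta_iS_iI_i/N_i$, read as zero if $N_i=0$. The lifetime is
\[
T=\inf\{t:\ I_1(t)=\dots=I_n(t)=0\}.
\]
The drift of $\bs z^N=(\bs S,\bs I)/N$ defines the equations
\begin{equation}\label{eq:fluid}
\dot{\bs s}=Q^\top\bs s-\bs f,\qquad \dot{\bs u}=Q^\top\bs u+\bs f,
\end{equation}
where $f_i=\beta_is_iu_i/(s_i+u_i)-\delta_iu_i$. In the variables $x_i=s_i+u_i$ and $p_i=u_i/x_i$, these are the equations of~\cite{AS19}, whose matrix $L^*$ equals $-\hat Q$. Let $B$ and $D$ be the diagonal matrices of the $\beta_i$ and the $\delta_i$.

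\begin{assumption}\label{as:main}
The generator $Q$ is irreducible, $D\ne0$, and $\mu:=\mu(B-D+\hat Q)>0$.
\end{assumption}

By~\cite[Theorem 1]{AS19}, a positive equilibrium $(\bs p,\bs x)=(\bar{\bs p},\bs v)$ exists if and only if $\mu>0$. It is then asymptotically stable and attracts every solution with $\bs x(0)\gg\bs0$ and $\bs p(0)\neq\bs0$. It satisfies
\begin{equation}\label{eq:equilibrium}
(\hat Q\bar{\bs p})_i+\big(\beta_i(1-\bar p_i)-\delta_i\big)\bar p_i=0 .
\end{equation}
If $\bar p_i=1$ for some $i$, then \eqref{eq:equilibrium} and irreducibility force $\bar{\bs p}=\bs1$ and $D=0$. Hence $\bs 1\gg\bar{\bs p}$ under Assumption~\ref{as:main}.

The matrices $B-D+Q$ and $B-D+\hat Q$ are adjoint. So the model with reversed mobility has the same $\mu$, and it has an endemic equilibrium $\hat{\bs p}$, which solves \eqref{eq:equilibrium} with $Q$ in place of $\hat Q$. Let $\mc K_\epsilon$ be the set of states $(\bs s,\bs u)$ in the unit simplex with $\sum_iu_i\ge\epsilon$. We record two standard facts.

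\begin{proposition}[\bit{Continuum limit}]\label{prop:fluid}
Let $\bs z$ solve \eqref{eq:fluid} with $\bs z(0)=\bs z^N(0)$, and let $t,\epsilon>0$.
\begin{enumerate}
\item We have $\PP(|\bs z^N(t)-\bs z(t)|>\epsilon)\le Ce^{-cN}$ with $c>0$. This also holds if the rates $q_{ij}$ vary continuously in time.
\item Under Assumption~\ref{as:main}, the solutions of \eqref{eq:fluid} converge to the endemic equilibrium uniformly over $\bs z(0)\in\mc K_\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
The drift is Lipschitz on the closed simplex, the jumps are $O(1/N)$, and their total rate is $O(N)$. Gronwall's lemma and the exponential martingale inequality give (i); see~\cite[Section 4]{DN}. The image of $\mc K_\epsilon$ at time $1$ is a compact set on which $\bs x\gg\bs0$ and $\bs p\ne\bs0$. An asymptotically stable equilibrium attracts compact subsets of its basin uniformly, which gives (ii).
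\end{proof}

\section{Analysis of the Epidemic Lifetime}\label{sec:analysis}

Throughout, the network and the rates are fixed as $N\to\infty$. Define
\[
\uA=\limsup_{N\to\infty}\frac1N\log\max\EE T ,
\]
where the maximum is over initial states. Let $\lA$ be the supremum of the numbers $A$ such that $\PP(T\ge e^{NA})\to1$ whenever the initial infected fraction stays bounded away from zero. For such initial states, $N^{-1}\log\EE T$ lies asymptotically in $[\lA,\uA]$, and so does $N^{-1}\log T$ in probability. Put $p_{\max}=\max_i\bar p_i$ and
\begin{gather*}
\Theta=\sum_iv_i\bar p_i^{\,2},\qquad
\kappa=8+\log_2\min\Big\{\frac1{v_{\min}},\frac\nu\lambda\Big\},\\
\Phi(u)=\inf_{0<\eta<1}\Big(\frac2{1-\eta}+\frac{100\,u}{\eta^2}\Big).
\end{gather*}
Note that $\kappa\ge7$, that $\Phi(u)\le4+400u$, and that $\Phi(u)\to2$ as $u\to0$.

\begin{theorem}[\bit{Lifetime under mobility}]\label{thm:main}
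Under Assumption~\ref{as:main}, the following statements hold.
\begin{enumerate}
\item For every $Q$,
\[
\uA\le-\log\sum_iv_i(1-\hat p_i)^{\bar p_i}.
\]
\item If $Q$ is reversible, then
\[
\lA\ge\frac{\Theta}{\Phi(\kappa\,p_{\max}^2)} .
\]
\item For every $Q$, let $\bs\phi$ and $\bs\psi$ be the positive eigenvectors of $B-D+\hat Q$ and $B-D+Q$, each scaled to have largest entry $b=\mu/\beta_{\max}$. Then
\[
\lA\ge\frac{\langle\bs\phi,\bs\psi\rangle}{\Phi\big((2+\nu/\lambda)\,b^2\big)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Upper bound:}
Each infected individual at node $i$ causes new infections at rate at most $\beta_i$. So $\bs I$ is dominated by the branching process whose particles move by $Q$, split at rate $\beta_i$ and die at rate $\delta_i$. Let $\omega_i(t)$ be the probability that this process, started from one particle at $i$, is alive at time $t$. Then
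\[
\dot\omega_i=(Q\bs\omega)_i+\big(\beta_i(1-\omega_i)-\delta_i\big)\omega_i,\qquad\bs\omega(0)=\bs1 .
\]
This is the prevalence equation for the reversed mobility at $\bs x=\bs v$, so $\bs\omega(t)\to\hat{\bs p}$. For all $t_0,t_1>0$,
\begin{equation}\label{eq:branch}
\PP(T\le t_0+t_1)\ge\EE\prod_i(1-\omega_i(t_1))^{I_i(t_0)} .
\end{equation}
By monotonicity, it suffices to bound the left side from below when everyone is initially infected.

Put $h_i=(1-\hat p_i)^{\bar p_i}$ and $\bs h(t)=P_{t_0-t}\bs h$. Define $\PP'$ on $[0,t_0]$ by the density $\prod_ih_i^{N_i(t_0)}h_i(0)^{-N_i(0)}$. This is a Doob transform of each trajectory. Under $\PP'$ the jump rates are $q_{ij}h_j(t)/h_i(t)$, and the infection mechanism is unchanged.

The function $f_i$ is homogeneous of degree one. Hence dividing $s_i$ and $u_i$ by $h_i(t)$ turns the continuum limit under $\PP'$ into a solution of \eqref{eq:fluid}, whose total mass can be scaled to one. Neither operation changes the prevalences. Fix a small $\epsilon>0$. By Proposition~\ref{prop:fluid}, if $t_0$ is large, then
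\[
|I_i(t_0)-\bar p_iN_i(t_0)|\le\epsilon N\quad\text{for all }i
\]
with $\PP'$-probability tending to one, uniformly in the initial positions. Take $t_0$ and $t_1$ so large that also $h_i(0)\ge\langle\bs1,\bs h\rangle-\epsilon$ and $|\omega_i(t_1)-\hat p_i|\le\epsilon$ for all $i$. For large $N$, the right side of \eqref{eq:branch} is then
\begin{multline*}
\EE'\prod_ih_i(0)^{N_i(0)}h_i^{-N_i(t_0)}(1-\omega_i(t_1))^{I_i(t_0)}\\
\ge\tfrac12\big(\langle\bs1,\bs h\rangle-\epsilon\big)^Ne^{-C_0\epsilon N},
\end{multline*}
where $C_0$ does not depend on $\epsilon$. By the Markov property, $\EE T$ is at most $t_0+t_1$ divided by this quantity. Letting $N\to\infty$ and then $\epsilon\to0$ proves (i).

\smallskip
\noindent\textbf{The lineage chain:}
We prove (ii) and (iii) together. In case (ii), put $\bs\phi=\bs\psi=\bar{\bs p}$, $b=p_{\max}$ and $w_i=\beta_i(1-\bar p_i)-\delta_i$. In case (iii), put $w_i=\beta_i-\delta_i-\mu$. In that case $\mu\langle\bs1,\bs\psi\rangle=\langle\bs1,(B-D)\bs\psi\rangle$ and $D\ne0$ give $b<1$. So in both cases $0<\phi_i,\psi_i\le b<1$, and
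\begin{equation}\label{eq:pair}
\begin{gathered}
(\hat Q\bs\phi)_i=-w_i\phi_i,\qquad(Q\bs\psi)_i=-w_i\psi_i,\\
w_i\le\beta_i\big(1-\max\{\phi_i,\psi_i\}\big)-\delta_i .
\end{gathered}
\end{equation}
Let $R$ be the generator with off-diagonal entries $r_{ij}=q_{ij}\psi_j/\psi_i$, and let $m_i=v_i\phi_i\psi_i$. By \eqref{eq:pair}, the flows into and out of node $i$ under $m$ both equal $m_i(-q_{ii}-w_i)$. Thus $m$ is stationary for $R$, and
\begin{equation}\label{eq:dom}
m_i\le b^2v_i,\qquad m_ir_{ij}\le b^2v_iq_{ij}\quad(i\ne j).
\end{equation}
Let $(Y_t)_{t\in\mathbb R}$ be the stationary right-continuous chain with generator $R$, under a measure $\PP_m$ of total mass $|m|=\langle\bs\phi,\bs\psi\rangle$. We call $Y$ the lineage chain; it plays the role of a line of infection that never ends.

A \emph{schedule} is a set $W\subset[0,t_*)\times\mc V$ that is a finite union of sets $[t,t')\times\{i\}$. It will record when and where nodes are short of inhabitants. Let $\tau$ be the first time that $(t,Y_t)\in W$, and define
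\[
M_W=\PP_m(\tau<\infty).
\]
We shall show that extinction is unlikely if $M_W$ is small, and that the shortage is unlikely if $M_W$ is large.

Fix $\eta\in(0,1)$, and write
\[
a=1-\eta,\qquad y_i=\frac{N_i}{Nv_i},\qquad\xi_i=\frac{I_i}{Nv_i}.
\]
Let $T_\epsilon$ be the first time that $\sum_iI_i<\epsilon N$. Let $E_W$ be the event that $y_i(t)\ge a$ for all $(t,i)\notin W$ with $0\le t<t_*$.

\begin{lemma}\label{lem:lyap}
If $\xi_i(0)\ge a\phi_i$ for all $i$, then
\begin{multline*}
\PP(T_\epsilon<t_*,\ E_W)\\
\le C\exp\Big(-N\Big[a\Big(\frac{|m|}2-M_W\Big)+\epsilon\log(1-b)\Big]\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Let $c_i(t)$ be the probability that the lineage chain, started from $i$ at time $t$, avoids $W$ during $[t,t_*)$. Then $c_i(t)=0$ on $W$. Off $W$, we have $\dot c_i+(R\bs c)_i=0$ except at finitely many times. The function $c_i$ jumps only when node $i$ leaves $W$, and that jump is upward. Moreover,
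\begin{equation}\label{eq:c0}
\sum_im_ic_i(0)^2\ge\sum_im_i(2c_i(0)-1)=|m|-2M_W .
\end{equation}

For $c\in[0,1]$ and $\xi\ge0$, define
\[
U_i(c,\xi)=\min_{0\le g\le1}\Big\{-\xi\log(1-\psi_ig)+\tfrac a2\phi_i\psi_i(c-g)^2\Big\}.
\]
By strong convexity, the minimizer $g$ is unique and Lipschitz in $(c,\xi)$. It lies in $[0,c]$. With $k=c-g$ and $\theta=\psi_ig$, the optimality condition is
\begin{equation}\label{eq:opt}
\frac{\xi}{1-\theta}\ge a\phi_ik,\quad\text{with equality if }g>0 .
\end{equation}
The envelope theorem gives $\partial_\xi U_i=-\log(1-\theta)$ and $\partial_cU_i=a\phi_i\psi_ik\ge0$. The choice $g=c$ shows that $U_i\le-\xi\log(1-b)$. If $\xi\ge a\phi_i$, then the minimizer is $g=0$ and $U_i=a\phi_i\psi_ic^2/2$.

Consider the Lyapunov function
\[
Z(t)=\exp\Big(-N\sum_iv_iU_i\big(c_i(t),\xi_i(t)\big)\Big),
\]
and let $g_i,k_i,\theta_i$ be the values at $(c_i(t),\xi_i(t))$. Jumps of $\bs c$ can only decrease $Z$. Adding an infected individual at node $i$ multiplies $Z$ by $1-\theta_i+O(1/N)$, and removing one divides $Z$ by such a factor. Hence the drift of $Z$ is $Z\,(NH+O(1))$, where
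\begin{align*}
H&=-a\sum_im_ik_i\dot c_i+\sum_i\frac{v_i\xi_i}{1-\theta_i}\,H_i,\\
H_i&=-(Q\bs\theta)_i-\Big(\beta_i\frac{S_i}{N_i}(1-\theta_i)-\delta_i\Big)\theta_i .
\end{align*}

Suppose that $y_i\ge a$ at every node with $(t,i)\notin W$. If $g_i>0$, then $c_i>0$, and so $y_i\ge a$. By \eqref{eq:opt}, $S_i/N_i=1-\xi_i/y_i\ge1-\phi_ik_i$. Since $k_i+g_i\le1$,
\[
\frac{S_i}{N_i}(1-\theta_i)\ge1-\phi_ik_i-\psi_ig_i\ge1-\max\{\phi_i,\psi_i\}.
\]
It follows from \eqref{eq:pair} that
\[
H_i\le-(Q\bs\theta)_i+g_i(Q\bs\psi)_i=-\psi_i(R\bs g)_i .
\]
If instead $g_i=0$, then $H_i=-\psi_i(R\bs g)_i\le0$. Using \eqref{eq:opt} in both cases, and then $\bs g=\bs c-\bs k$, we obtain
\begin{align*}
H&\le-a\sum_im_ik_i\big(\dot c_i+(R\bs g)_i\big)\\
&=-a\sum_im_ik_i\big(\dot c_i+(R\bs c)_i\big)+a\sum_im_ik_i(R\bs k)_i .
\end{align*}
Every term of the first sum in the last line vanishes, because $k_i=0$ on $W$. By stationarity of $m$, the second sum equals $-\frac12\sum_{i\ne j}m_ir_{ij}(k_i-k_j)^2$. Thus $H\le0$.

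Consequently $e^{-Ct}Z(t)$, stopped when the condition defining $E_W$ first fails, is a supermartingale on $[0,t_*)$. By \eqref{eq:c0}, $Z(0)\le e^{-Na(|m|/2-M_W)}$, while $Z(T_\epsilon)\ge(1-b)^{\epsilon N}$ if $T_\epsilon<t_*$. Optional stopping proves the lemma.
\end{proof}

\smallskip
\noindent\textbf{The cost of a shortage:}
Let $\pi$ be the distribution of $(\tau,Y_\tau)$ under $\PP_m$ on the event $\tau<\infty$. It is carried by $W$ and has mass $M_W$. For the trajectory $X$ of an \emph{individual}, define
\[
G(X)=\int\frac{1\{X_t=i\}}{v_i}\,d\pi(t,i).
\]
Write $\EE_v$ for expectation when $X$ is stationary. Then $\EE_vG=M_W$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:energy}
For every $t_*$ and every schedule, $\EE_vG^2\le\Gamma M_W$, where $\Gamma=25\kappa b^2$ in case (ii) and $\Gamma=25(2+\nu/\lambda)b^2$ in case (iii).
\end{lemma}

Let $\epsilon<\eta/2$, and suppose that $|y_i(0)-1|\le\epsilon$ for all $i$. The values of $G$ for the $N$ individuals are independent and nonnegative, and their sum is $N\int y_i(t)\,d\pi$. Their means add up to at least $(1-\epsilon)NM_W$. Their second moments add up to at most $V=(1+\epsilon)N\Gamma M_W$. Such a sum falls at least $s$ below its mean with probability at most $e^{-s^2/(2V)}$; this follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$~\cite{Maurer}. Therefore
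\begin{equation}\label{eq:short}
\PP\big(y_i(t)\le a+\epsilon\text{ on }W\big)
\le\exp\Big(-\frac{N(\eta-2\epsilon)^2M_W}{2(1+\epsilon)\Gamma}\Big),
\end{equation}
the case $M_W=0$ being trivial.

\smallskip
\noindent\textbf{Lower bounds:}
Let $\mc N$ be the set of states with $|y_i-1|\le\epsilon$ and $\xi_i\ge a\phi_i$ for all $i$. We take $\epsilon$ so small that $\mc N\subset\mc K_\epsilon$. The set $\mc N$ is a neighborhood of the endemic equilibrium, because $\phi_i\le\bar p_i$ for all $i$. Indeed, at a node maximizing $\phi_i/\bar p_i$ we have $(\hat Q\bs\phi)_i/\phi_i\le(\hat Q\bar{\bs p})_i/\bar p_i$, and then \eqref{eq:equilibrium} and \eqref{eq:pair} give $\phi_i\le\bar p_i$.

Start in $\mc N$, fix $t_*$, and divide $[0,t_*)$ into half-open intervals of length $\Delta$. The number of moves in one interval is dominated by a Poisson variable of mean $N\nu\Delta$. So we can choose $\Delta$, independently of $N$, such that no $y_i$ oscillates by more than $\epsilon$ within any interval, except with probability $Ce^{-N}$.

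Form a random schedule by including an interval at node $i$ whenever $y_i<a$ at some time in that interval. The number of possible schedules does not depend on $N$. If the random schedule equals $W$, then $E_W$ holds. Outside the exceptional event, the event in \eqref{eq:short} holds as well. For each $W$ we use the better of Lemma~\ref{lem:lyap} and \eqref{eq:short}. Since
\[
\min_{M\ge0}\max\Big\{a\Big(\frac{|m|}2-M\Big),\frac{\eta^2M}{2\Gamma}\Big\}
=\frac{|m|}{2/a+4\Gamma/\eta^2}=:A_*
\]
and $A_*<1$, summing over $W$ gives
\begin{equation}\label{eq:horizon}
\PP(T_\epsilon<t_*)\le Ce^{-N(A_*-C_1\epsilon)} .
\end{equation}
Here $C_1$ depends on neither $\epsilon$ nor $t_*$.

We finish with the usual renewal argument~\cite{FW}. By Proposition~\ref{prop:fluid}, there is $t_1$ such that $\PP(\bs z^N(t_1)\notin\mc N)\le Ce^{-cN}$ from every state in $\mc K_\epsilon$. Choose an integer $L\ge1/c$, and let $t_*=(L+1)t_1$. Starting in $\mc N$, the process is in $\mc K_\epsilon\setminus\mc N$ at all the times $t_1,2t_1,\dots,Lt_1$ with probability at most $Ce^{-N}$. By \eqref{eq:horizon}, it is therefore back in $\mc N$ at one of these times, except with probability $Ce^{-N(A_*-C_1\epsilon)}$.

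By the strong Markov property, with probability tending to one it returns at least $e^{N(A_*-C_1\epsilon-\epsilon)}$ times, and each return takes time at least $t_1$. If the initial infected fraction is bounded away from zero, the process reaches $\mc N$ with probability tending to one. Letting $\epsilon\to0$ gives $\lA\ge A_*$. Optimizing over $\eta$ proves (ii) and (iii).
\end{proof}

\begin{corollary}[\bit{Lifetime from the endemic equilibrium}]\label{cor:main}
Let Assumption~\ref{as:main} hold and let $Q$ be reversible.
\begin{enumerate}
\item We have
\[
\frac{\Theta}{4+400\kappa p_{\max}^2}\le\lA\le\uA\le\frac32\log\frac1{1-\Theta},
\]
and the right side is at most $3\Theta$ if $\Theta\le1/2$.
\item Along any sequence of such models with $\kappa p_{\max}^2\to0$,
\[
\big(\tfrac12-o(1)\big)\Theta\le\lA\le\uA\le(1+o(1))\Theta .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from the properties of $\Phi$. For the upper bounds, note that $\hat{\bs p}=\bar{\bs p}$. For $0\le p<1$,
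\[
-p\log(1-p)=\sum_{l\ge1}\Big(\frac{p^{2l}}{2l-1}+\frac{p^{2l+1}}{2l}\Big)\le-\frac32\log(1-p^2).
\]
Jensen's inequality gives $\sum_iv_i(1-\bar p_i)^{\bar p_i}\ge(1-\Theta)^{3/2}$, which proves (i). It also gives
\[
\uA\le-\sum_iv_i\bar p_i\log(1-\bar p_i)\le\frac{\Theta}{1-p_{\max}} .
\]
This proves (ii), since $\kappa\ge7$ forces $p_{\max}\to0$.
\end{proof}

\begin{remark}[\bit{Influence of mobility}]
The number $\kappa$ does not change when $Q$ is multiplied by a constant, so the same constants serve at every speed of travel. It is bounded for simple random walks on complete graphs and on any family of expanders. On these graphs, the lifetime exponent is of order $\Theta$ whenever $\Theta\le1/2$. The constant $1/2$ in Corollary~\ref{cor:main}(ii) agrees with the well-mixed exponent $p^2/2+O(p^3)$.
\end{remark}

\section{Illustrations and Sharpness}\label{sec:examples}

We now compare two graphs on the nodes $0,\dots,n-1$, where $n=2^K$ and $K\ge2$. One is the ring. The other is the complete bipartite graph that joins the even nodes to the odd nodes. On both, an individual jumps at rate one to a uniformly chosen neighbor, so the mobility is reversible and $\bs v$ is uniform.

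\begin{theorem}[\bit{The logarithm is sharp}]\label{thm:ring}
There are universal constants $c,C>0$ with the following property. For every such $n$ and every $p\in(0,1/2]$, there are rates $\beta_i,\delta_i>0$ for which the two graphs have the same $\mu>0$ and the same $\bar{\bs p}$, with $p_{\max}=p$ and $p^2/2\le\Theta\le p^2$, and
\begin{enumerate}
\item on the complete bipartite graph, $cp^2\le\lA\le\uA\le Cp^2$;
\item on the ring,
\[
\frac{c\,p^2}{1+p^2\log n}\le\lA\le\uA\le\frac{C\,p^2}{1+p^2\log n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a small $\epsilon\in(0,1)$, which will depend on $n$, set
\begin{align*}
\beta_i&=\frac{2-\epsilon}{1-p},&\delta_i&=1&&(i\text{ even}),\\
\beta_i&=\epsilon,&\delta_i&=\epsilon(1-\epsilon p)+\frac1\epsilon-1&&(i\text{ odd}).
\end{align*}
On both graphs, \eqref{eq:equilibrium} is solved by $\bar p_i=p$ at even nodes and $\bar p_i=\epsilon p$ at odd nodes. Hence $\mu>0$. The two generators act identically on vectors that depend only on parity. The positive eigenvector is such a vector, so $\mu$ is the same on both graphs.

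On the complete bipartite graph $\lambda=\nu=1$, so $\kappa=8$. On the ring $\kappa\le8+K$. Corollary~\ref{cor:main} therefore gives (i), the lower bound in (ii), and $\uA\le3p^2$ on the ring. It remains to show that $\uA\le C/K$ on the ring, and we may assume that $K$ is large.

\smallskip
\noindent\textbf{A cheap way to empty every node:}
Write $i=\sum_{k<K}i_k2^k$ in binary, and assign to node $i$ the time
\[
\tau_i=\sum_{k<K}i_k4^k .
\]
These times increase with $i$. The points $(\tau_i,i)$ form a discrete analogue of the Cantor sets used in the potential theory of the heat equation~\cite{TW}. For a stationary walk $X$ on the ring, let $Z=\sum_i1\{X_{\tau_i}=i\}$. Then $\EE_vZ=1$. We claim that
\begin{equation}\label{eq:hit}
\PP_v(Z>0)\le C_2/K
\end{equation}
with a universal constant $C_2$.

Suppose that $i_k=0$. There are $2^k$ nodes $j$ that have $j_k=1$ and agree with $i$ in all higher digits. They satisfy
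\[
0<j-i<2^{k+1},\qquad\tfrac23\,4^k\le\tau_j-\tau_i\le\tfrac43\,4^k .
\]
The walk on the ring is the projection of the walk on $\mathbb Z$. So the local central limit theorem gives $P_{\tau_j-\tau_i}(i,j)\ge c_02^{-k}$, with a universal $c_0>0$. Let $d(i)$ be the number of zero digits of $i$. Given that $i$ is the first node with $X_{\tau_i}=i$, the Markov property shows that the mean of $Z$ is at least $c_0d(i)$.

Since $\EE_vZ=1$, the probability that there is such a first node and that it has $d(i)\ge K/4$ is at most $4/(c_0K)$. By Chebyshev's inequality, at most a fraction $4/K$ of the nodes have $d(i)<K/4$. Each event $X_{\tau_i}=i$ has probability $1/n$, so these nodes contribute at most $4/K$. This proves \eqref{eq:hit}.

\smallskip
\noindent\textbf{Extinction:}
Call an individual \emph{good} on $[0,4^K]$ if its trajectory has $Z=0$, and if each maximal subinterval that it spends at an odd node contains a recovery mark and no contact mark. For fixed $n$, the second condition has probability tending to one as $\epsilon\to0$. Choose $\epsilon$ so that a stationary individual is good with probability at least $1-(C_2+1)/K$.

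Suppose that all individuals are good. Then nobody arrives infected at an even node during $(0,4^K]$. Each even node $i$ is empty at time $\tau_i$, and so it is free of infection from then until time $4^K$. Everyone who is at an odd node at time $4^K$ is susceptible. Hence the epidemic is extinct by time $4^K$.

From an arbitrary initial state, first wait a time $t_0$ such that $P_{t_0}(i,j)\le2/n$ for all $i,j$. In the next interval of length $4^K$, the individuals are good independently, each with probability at least $1-2(C_2+1)/K$. Repeating the attempt gives, for every $N$,
\[
\EE T\le(t_0+4^K)\Big(1-\frac{2(C_2+1)}K\Big)^{-N}.
\]
Thus $\uA\le C/K$.
\end{proof}

\begin{remark}[\bit{Reversibility is needed}]
Consider the directed cycle $1\to2\to3\to1$ with exit rates $(1,\epsilon,1)$, infection rates $(4,\epsilon,1)$ and recovery rates $(1,\epsilon,1/\epsilon)$, where $0<\epsilon<1$. Then $\bs v=(\epsilon,1,\epsilon)/(1+2\epsilon)$ and $\mu\ge2$. The equilibrium equations give
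\begin{align*}
(3-4\bar p_1)\bar p_1&=\bar p_1-\bar p_3,&\bar p_2+\bar p_2^{\,2}&=\bar p_1,\\
\hat p_3/\epsilon+\hat p_3^{\,2}&=\hat p_1,&\hat p_2+\hat p_2^{\,2}&=\hat p_3 .
\end{align*}
Hence $\bar p_1\ge1/2$, $\bar p_2\ge1/4$ and $\hat p_2\le\epsilon$. So $\Theta\ge1/48$, whereas Theorem~\ref{thm:main}(i) gives
\[
\uA\le\log\frac{1+2\epsilon}{1-\epsilon}=O(\epsilon).
\]
Since $\kappa=O(\log(1/\epsilon))$, the bound in Theorem~\ref{thm:main}(ii) fails here for small $\epsilon$. Almost all infected individuals are at node $2$, from which they are unlikely to start a lasting line of infection.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We bounded the lifetime exponent of the supercritical SIS epidemic under Markovian mobility, for a fixed network and a large population. For reversible mobility and $\Theta\le1/2$, the exponent equals the mean-square endemic prevalence $\Theta$ up to a factor $O(1+\kappa p_{\max}^2)$. Rings with suitable rates attain this factor. The graph therefore influences persistence in a way that the deterministic equilibrium does not record, and this influence is at most logarithmic. We have not determined the exact exponent. For non-reversible mobility our upper and lower bounds need not be of the same order, and closing that gap remains open.

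\appendix
\subsection{Proof of Lemma~\ref{lem:energy}: Reversible mobility}

Second moments of first-entrance measures are a classical tool for hitting probabilities~\cite{BPP}. The difficulty here is that $\pi$ is the entrance measure of $Y$, while $G$ is evaluated along a different chain $X$. We begin with a maximal inequality that involves both chains. In case (ii), $Y$ is reversible, since $m_ir_{ij}=v_iq_{ij}\bar p_i\bar p_j$.

\begin{lemma}\label{lem:max}
In case (ii), for every $\bs f\in\mathbb R^n$,
\[
\EE_m\sup_{t\ge0}\big((P_t\bs f)(Y_t)\big)^2\le25\,b^2\|\bs f\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\bs f$ is nonnegative. Let
\[
F_i(t)=\sup_{s\ge t}(P_s\bs f)_i ,
\]
which is Lipschitz and nonincreasing in $t$. The maximal inequality of Rota and Stein~\cite{Rota,Stein} states that $\|\bs F(0)\|\le2\|\bs f\|$. Indeed, for stationary $X$, the process $(P_t\bs f)(X_t)$ is a reverse martingale whose conditional mean given $X_0$ is $(P_{2t}\bs f)(X_0)$, so Doob's inequality applies.

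Next, let $\mc D(\bs g)=\frac12\sum_{i\ne j}v_iq_{ij}(g_i-g_j)^2=-\langle\bs g,Q\bs g\rangle$. The difference $d_{ij}(s)=(P_s\bs f)_i-(P_s\bs f)_j$ tends to zero as $s\to\infty$, so
\[
(F_i(t)-F_j(t))^2\le\sup_{s\ge t}d_{ij}(s)^2\le2\int_t^\infty|d_{ij}\dot d_{ij}|\,ds .
\]
Summing over edges, integrating in $t$ and using the Cauchy--Schwarz inequality, we get
\begin{multline*}
\int_0^\infty\mc D(\bs F(t))\,dt\le2\Big(\int_0^\infty\mc D(P_s\bs f)\,ds\Big)^{1/2}\\
\times\Big(\int_0^\infty s^2\,\mc D(QP_s\bs f)\,ds\Big)^{1/2}.
\end{multline*}
By the spectral theorem, the two integrals on the right are at most $\|\bs f\|^2/2$ and $\|\bs f\|^2/4$. Thus the left side is at most $\|\bs f\|^2/\sqrt2$.

Let $J_t=\sum_{0<s\le t}\big(F_{Y_s}(s)-F_{Y_{s-}}(s)\big)$. Since $\bs F$ is nonincreasing in time,
\begin{equation}\label{eq:jumps}
0\le(P_t\bs f)(Y_t)\le F_{Y_t}(t)\le F_{Y_0}(0)+J_t .
\end{equation}
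We bound $J$ by the forward-backward decomposition of Lyons and Zheng~\cite{LZ}. Fix $t_1>0$. The process
\[
\mc M_t=J_t-\int_0^t(R\bs F(s))(Y_s)\,ds
\]
is a martingale. Let $\tilde{\mc M}$ be the martingale built in the same way from the right-continuous version of $Y_{t_1-s}$ and the function $\bs F(t_1-s)$. Time reversal changes the sign of the jumps but not of the integral. Hence, away from the jump times,
\[
2J_t=\mc M_t-\tilde{\mc M}_{t_1}+\tilde{\mc M}_{t_1-t}.
\]
By \eqref{eq:dom}, both $\mc M_{t_1}$ and $\tilde{\mc M}_{t_1}$ have second moment
\[
\int_0^{t_1}\sum_{i\ne j}m_ir_{ij}\big(F_i(s)-F_j(s)\big)^2ds\le\sqrt2\,b^2\|\bs f\|^2 .
\]
Doob's inequality bounds the $L^2(\PP_m)$ norm of $\sup_{t\le t_1}|J_t|$ by $\frac52\,2^{1/4}b\|\bs f\|\le3b\|\bs f\|$. By \eqref{eq:dom}, the norm of $F_{Y_0}(0)$ is at most $2b\|\bs f\|$. Now use \eqref{eq:jumps} and let $t_1\to\infty$.
\end{proof}

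For measures on $\mathbb R\times\mc V$, define the symmetric form
\[
\mc I(\sigma,\sigma')=\iint\frac{P_{|t-s|}(i,j)}{v_j}\,d\sigma(s,i)\,d\sigma'(t,j).
\]
Then $\EE_vG^2=\mc I(\pi,\pi)$. Write $M=M_W$, and note that $M\le|m|\le b^2$.

Suppose that $0\le\sigma\le\pi$ and that $\sigma$ is carried by $\{t\le u\}$ or by $\{t\ge u\}$. Define
\[
\rho^{\sigma,u}_l=\int\frac{P_{|t-u|}(i,l)}{v_l}\,d\sigma(t,i).
\]
Then $\langle\bs\rho^{\sigma,u},\bs f\rangle=\int(P_{|t-u|}\bs f)_i\,d\sigma$. Recall that $\pi$ is the distribution of a point on the graph of $Y$. So Lemma~\ref{lem:max}, applied to $Y_{u-t}$ or to $Y_{u+t}$, gives
\[
\int(P_{|t-u|}\bs f)_i^2\,d\sigma\le25b^2\|\bs f\|^2 .
\]
By the Cauchy--Schwarz inequality and duality,
\begin{equation}\label{eq:carleson}
\|\bs\rho^{\sigma,u}\|^2\le25b^2|\sigma| .
\end{equation}
If $\sigma$ is carried by $\{t\le u\}$ and $\sigma'$ by $\{t\ge u'\}$, where $u\le u'$, then reversibility gives
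\begin{equation}\label{eq:factor}
\mc I(\sigma,\sigma')=\langle\bs\rho^{\sigma,u},P_{u'-u}\,\bs\rho^{\sigma',u'}\rangle .
\end{equation}
In particular, for two such parts of $\pi$,
\begin{equation}\label{eq:cross}
2\,\mc I(\sigma,\sigma')\le25b^2\big(|\sigma|+|\sigma'|\big).
\end{equation}
We now split $\pi$ dyadically in two ways, in the manner of the Rademacher--Menshov and Christ--Kiselev arguments~\cite{CK}.

\smallskip
\noindent\textbf{Splitting by mass:}
Split $\pi$ into an earlier and a later part of equal mass, dividing the mass at the median time between them if necessary. Split each part in the same way, for $\ell=\lceil\log_2(1/v_{\min})\rceil$ rounds in all. By \eqref{eq:cross}, the cross terms created in one round add up to at most $25b^2M$. Each of the $2^\ell$ final parts $\sigma$ has $\mc I(\sigma,\sigma)\le|\sigma|^2/v_{\min}$. Hence
\begin{align*}
\mc I(\pi,\pi)&\le25\ell b^2M+\frac{2^{-\ell}M^2}{v_{\min}}\\
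&\le25\Big(8+\log_2\frac1{v_{\min}}\Big)b^2M .
\end{align*}

\noindent\textbf{Splitting by time:}
Now let $\ell=\lceil\log_2(4\nu/\lambda)\rceil$. Cut time into long intervals of length $2^\ell/(4\nu)\ge1/\lambda$. Halve each of them $\ell$ times, which produces short intervals of length $1/(4\nu)$. There are three kinds of terms in $\mc I(\pi,\pi)$.

First, by \eqref{eq:cross}, the cross terms from the halvings add up to at most $25\ell b^2M$.

Second, let $\sigma$ be the restriction of $\pi$ to a short interval with left endpoint $u$. Since $P_{r+r'}\ge e^{-\nu r'}P_r$ entrywise, we have $P_{|t-s|}\le e^{1/2}P_{(s-u)+(t-u)}$ for $s,t$ in this interval. Thus $\mc I(\sigma,\sigma)\le e^{1/2}\|\bs\rho^{\sigma,u}\|^2$. By \eqref{eq:carleson}, these terms add up to at most $25e^{1/2}b^2M$.

Third, let $\sigma,\sigma'$ be the restrictions of $\pi$ to two long intervals whose indices differ by $d\ge1$. We have $\langle\bs\rho^{\sigma,u},\bs1\rangle=|\sigma|$. So \eqref{eq:factor}, the spectral gap and \eqref{eq:carleson} give
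\[
\mc I(\sigma,\sigma')\le|\sigma||\sigma'|+25b^2e^{-(d-1)}\sqrt{|\sigma||\sigma'|}.
\]
These terms add up to at most $M^2+50b^2M/(1-e^{-1})$.

Since $\ell\le3+\log_2(\nu/\lambda)$, we conclude that
\[
\frac{\mc I(\pi,\pi)}{25b^2}\le\Big(\ell+e^{1/2}+\frac1{25}+\frac2{1-e^{-1}}\Big)M\le\Big(8+\log_2\frac\nu\lambda\Big)M .
\]
The better of the two splittings proves Lemma~\ref{lem:energy} in case (ii).

\subsection{Proof of Lemma~\ref{lem:energy}: General mobility}

Cut time into intervals $\Lambda$ of length $1/\nu$. Let $G_\Lambda$ be the part of $G$ that comes from $\Lambda$, and put $f_i=\pi(\Lambda\times\{i\})/v_i$. To visit $i$ during $\Lambda$, the chain $Y$ must be there at the start of $\Lambda$ or jump there during $\Lambda$. So \eqref{eq:dom} gives $f_i\le2b^2$. For $s\le t$ in $\Lambda$, we have $P_{t-s}\le eP_{1/\nu}$ entrywise. Therefore
\[
\EE_vG_\Lambda^2\le2e\langle\bs f,P_{1/\nu}\bs f\rangle\le2e\|\bs f\|^2\le11\,b^2\,\pi(\Lambda\times\mc V).
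\]
For $\langle\bs g,\bs1\rangle=0$ we have $\|P_r\bs g\|\le e^{-\lambda r}\|\bs g\|$, with or without reversibility. By the Markov property, two variables $G_\Lambda$ whose indices differ by $d\ge1$ have correlation at most $e^{-(d-1)\lambda/\nu}$. Using $1/(1-e^{-x})\le1+1/x$ and $M\le b^2$, we obtain
\[
\EE_vG^2\le M^2+11\Big(3+\frac{2\nu}\lambda\Big)b^2M\le25\Big(2+\frac\nu\lambda\Big)b^2M .
\]
This proves Lemma~\ref{lem:energy} in case (iii).

\end{document}
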